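# Randomization Intervals for Differentially Private Medians at No Extra Privacy Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomization interval (RI) tells an analyst how far a differentially private (DP) answer may be from the truth. For a count, it costs no privacy budget. For the median, existing methods spend budget on the interval and return a noisier estimate. We show that this sacrifice can be avoided. After the unmodified exponential mechanism has released a median using the whole budget $\epsilon$, our mechanism FreeRI appends an interval, and the two outputs together are still $\epsilon$-DP. On every dataset, the interval has confidence $1-\beta$, and its typical width is $O(\beta^{-3/4})$ times the typical error of the estimate, whatever the domain size. We also prove that the exponent $3/4$ is optimal.

## 1 Introduction

A DP statistic is hard to use without some idea of its error. When the noise is independent of the data, as for a count, the analyst can work out an error bar from public information. The median is different. It is usually released with the exponential mechanism [11], whose error depends on how the private records are spaced. An error bar then carries new information about those records.

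Two methods compute such an error bar. Sun et al. [14] spend the budget on the two endpoints of an interval and report its midpoint. Humphries et al. [9], who coined the term *randomization interval*, obtain a better estimate with PostRI. It runs the standard median mechanism with part of the budget and selects a radius with the rest. Its default split still doubles the rank error bound of the median. On evenly spaced data, both intervals are also wider than the actual error by a factor that grows with the logarithm of the domain size.

PostRI computes the interval after the median, which suggests a question. *If the median has already been released with the entire budget, can an RI still be attached to it?* Composition gives no such interval, because the privacy guarantee of the median mechanism is tight as the domain grows.

We show that the answer is yes. The privacy loss of the median comes close to $\epsilon$ only for particular changes to the dataset, and we find a measure of scale that these changes barely move. FreeRI releases this scale with multiplicative noise. We prove that the joint output is $\epsilon$-DP and that the interval is valid on every dataset. The basic version has width $O(1/\beta)$ relative to the error of the estimate, and a refined noise distribution reduces this to $O(\beta^{-3/4})$. We then prove a matching lower bound for every interval that costs no extra budget.

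## 2 Background

Two datasets are *neighbours* if one is obtained from the other by replacing a single record, as in [9].

**Definition 1 (Differential Privacy [5]).** A mechanism $M$ is $\epsilon$-DP if $\Pr[M(D)\in O]\le e^{\epsilon}\Pr[M(D')\in O]$ for all neighbours $D,D'$ and all events $O$.

For datasets that are $k$ replacements apart, the same inequality holds with $e^{k\epsilon}$. This is called group privacy.

**Definition 2 (Exponential Mechanism [11]).** Given a utility $q(D,y)$ of sensitivity 1, the exponential mechanism outputs $y$ with probability proportional to $\exp(\epsilon q(D,y)/2)$.

A positive function $F$ of the dataset has *log-sensitivity* $c$ if $|\ln F(D)-\ln F(D')|\le c$ for all neighbours. Sums, minima and reciprocals preserve this property, and log-sensitivities add under products. A mechanism is $\epsilon$-DP if its density at each output has log-sensitivity $\epsilon$.

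### 2.1 Problem Setup

The dataset $D$ has $n$ records from $\mathcal Y=\{0,\dots,N\}$. Let $R(D,y)$ count the records that are at most $y$. The true median $m$ is the least $y$ with $R(D,y)\ge n/2$. Our upper bounds allow repeated records, and our lower bound uses only distinct ones.

**Definition 3 (Randomization Interval [9]).** An RI with budget $\epsilon$ and failure probability $\beta$ is an $\epsilon$-DP output $(l,o,u)$, where $o\in[l,u]$ estimates $m$ and $\Pr[m\in[l,u]]\ge 1-\beta$ on every dataset.

The probability is over all the randomness of the mechanism, including that of $o$. We call an RI *free* if $o$ has exactly the distribution of the median mechanism below, run with the full budget $\epsilon$.

## 3 FreeRI

We first fix notation for the median. We then give the basic interval, refine its noise, and discuss how to use spare budget when there is some.

### 3.1 Median Mechanism

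Let $a=\epsilon/2$ and
$$t(y)=R(D,y)-\frac n2,\qquad w(y)=e^{-a|t(y)|},\qquad Z=\sum_{y\in\mathcal Y}w(y).$$
The exponential mechanism with utility $-|t(y)|$ outputs $o$ with probability $p(o)=w(o)/Z$. This is also the first step of PostRI.

This mechanism has no fixed amount of budget to spare. For even $n$, place $n/2-1$ records at the lowest values of the domain and the rest at the highest. Moving the top record into the lower group gives a privacy loss at $o=N-1$ that tends to $\epsilon$ as $N\to\infty$.

#### 3.1.1 Median Utility

We compare the width of an interval with the error that the estimate makes on the same dataset. For $\alpha\in(0,1/2]$, define
$$\rho_\alpha(D)=\min\{\rho\in\mathbb Z_{\ge0}:\Pr[|o-m|>\rho]\le\alpha\}.$$

### 3.2 RI Mechanism Design

> **Free Randomization Interval Problem:** Given $D$ and a released median $o\sim p$, sample a small radius $b$ such that $(o,b)$ is $\epsilon$-DP and $\Pr[|o-m|\le b]\ge1-\beta$.

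Suppose we compute a positive statistic $V=V(D,o)$ and release $s=Ve^{\xi}$, where $\xi$ has the Laplace density $\frac12e^{-|\xi|}$. The joint density of $(o,\ln s)$ is
$$\frac12\min\left\{s\cdot\frac{p(o)}{V},\ \frac{p(o)V}{s}\right\}.\tag{1}$$
The release is therefore free whenever $p(o)/V$ and $p(o)V$ both have log-sensitivity $\epsilon$.

A first attempt is $V=w(o)Z$. The two functions are then $Z^{-2}$ and $w(o)^2$, so this statistic is free for every exponential mechanism. However, it can be far smaller than the error. If $o$ usually lands in a gap of length $K$ that lies $k$ ranks from the median, then $w(o)Z\approx Ke^{-\epsilon k}$, while the error is of order $K$.

We repair it by replacing $Z$ with the sum obtained when the sign of $t$ is assumed to change at $o$:
$$H=\sum_{y<o}e^{at(y)}+e^{a|t(o)|}+\sum_{y>o}e^{-at(y)},\qquad V=w(o)H.\tag{2}$$
The sums $H$ and $Z$ differ only on points between $m$ and $o$. These extra terms let $V$ detect a long gap next to $o$. *Basic FreeRI* outputs $[o-b,\,o+b]$ with
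$$b=\frac{Ve^{\xi}}{\beta}.\tag{3}$$

**Theorem 1.** For every $o$, both $p(o)/V$ and $p(o)V$ have log-sensitivity $\epsilon$. Hence the joint output of basic FreeRI is $\epsilon$-DP.

**Theorem 2.** On every dataset, $\mathbb E[(o-m)^2/V^2]\le4$, and basic FreeRI contains $m$ with probability at least $1-\beta$.

The proofs are in Appendices A.2 and A.3. The second uses an inequality of Hardy type where earlier analyses use a union bound over the domain. This is why $N$ does not appear in (3).

### 3.3 Trimming the Noise

The factor $1/\beta$ comes from the lower tail of $e^\xi$. We can make the far end of this tail thinner, provided the displaced mass is small enough to be covered by the privacy loss that the median leaves unused. Define
$$V_-=\sum_{y\le o}e^{-a(t(o)-t(y))},\qquad V_+=\sum_{y\ge o}e^{-a(t(y)-t(o))},$$
$$W=V_-V_+\min\{V_-,V_+\},\qquad r=\frac{p(o)W}{6V^2}.$$
We will see that $r\le1/6$. Let $h(r)\in[1/6,1/4]$ be the solution of
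$$2h\left(1+\ln\frac1h\right)=1+\frac r2.\tag{4}$$
*Trimmed FreeRI* samples $\theta>0$ from the density
$$f_r(\theta)=\min\left\{\frac{\theta^2}{r},\ \theta,\ h(r),\ \frac1\theta\right\}\tag{5}$$
with respect to $d\theta/\theta$. It outputs the radius $b=\lambda V\theta$, where $\lambda=(11/\beta)^{3/4}$.

**Theorem 3.** For all $\epsilon>0$, $\beta\in(0,1)$, $n$ and $N$, trimmed FreeRI is a free RI with failure probability at most $\beta$.

**Theorem 4.** Let $\alpha\in(0,1/2]$. On every dataset, with probability at least $1-2\alpha$, the width $2b$ is at most
$$\frac{5\,(\rho_\alpha(D)+1)}{\alpha\,\beta}\ \text{ for basic FreeRI},\qquad \frac{61\,(\rho_\alpha(D)+1)}{\alpha\,\beta^{3/4}}\ \text{ for trimmed FreeRI}.$$

We prove these results in Appendices A.4 and A.5.

### 3.4 Hyperparameter Selection

FreeRI needs neither a step size nor a budget split. The basic version has the smaller constants, so trimming pays off only when $\beta$ is very small. If some budget does remain after the median, it can be used to reduce the noise in (3), as we show in Appendix A.6.

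**Theorem 5.** Suppose the median is released with budget $\epsilon_1\in[\epsilon/2,\epsilon]$, and let $c=\epsilon/\epsilon_1$. Compute $V$ with $a=\epsilon_1/2$. Then the radius $b=2(2\beta)^{-1/c}\,Ve^{\xi/c}$ gives an RI with total budget $\epsilon$ and failure probability at most $\beta$.

## 4 Optimality Results

One might hope for a free interval whose width grows like $\ln(1/\beta)$, as it does for a count. Our last theorem shows that Theorem 4 already has the best possible dependence on $\beta$.

**Theorem 6.** Fix $\alpha\in(0,1/2]$, and let $\beta$ be sufficiently small in terms of $\alpha$. Let $\epsilon\le1$, let $n\ge 3\ln(1/\beta)/\epsilon$ be even, and let $N$ be sufficiently large. For every free RI there is a dataset $D$ of distinct records on which, with probability more than $1-\alpha$,
$$u-l\ \ge\ \frac{\alpha^4}{6500}\cdot\frac{\rho_\alpha(D)+1}{\beta^{3/4}}.$$

The bound applies to asymmetric intervals too. For each fixed $\alpha<1/3$, Theorems 4 and 6 show that the optimal worst-case ratio of width to error is $\Theta(\beta^{-3/4})$.

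The proof is in Appendix A.7. It passes through datasets along which the median uses almost all of the allowed privacy loss. The interval must then behave almost identically on them, even though many records have moved. A packing argument turns this into a failure of coverage.

Table 1 illustrates the constants on evenly spaced data. Its entries are calculated from the formulas in Appendix B and are not experimental measurements. At 90% and 95% confidence, FreeRI halves the rank error bound of PostRI and has a smaller typical radius. At 99%, the free interval is typically wider, while Theorem 5 gives a smaller typical radius with the same median as PostRI. Our radius does have a heavier upper tail than theirs.

**Table 1.** Evenly spaced data with $\epsilon=1$ and $N=10^8$, where $\eta=\frac2\epsilon\ln\frac{2N}\beta$. Radii are in units of the spacing. The first two rows are the approximations in [9]. The last two give upper bounds on the median of the radius.

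| Technique | Rank error bound | Radius, $\beta=0.1$ | Radius, $\beta=0.05$ | Radius, $\beta=0.01$ |
|---|---|---|---|---|
| Sun et al. [14] | $4\eta$ | 171 | 177 | 190 |
| PostRI [9], even split | $2\eta$ | 171 | 177 | 190 |
| Basic FreeRI | $\eta$ | 51 | 102 | 509 |
| Theorem 5, even split | $2\eta$ | 41 | 58 | 128 |

## 5 Concluding Remarks

A median released by the exponential mechanism can be given a valid error bar afterwards without increasing $\epsilon$. The best worst-case ratio of width to error is $\Theta(\beta^{-3/4})$. These results concern pure DP under replacement of a record. We do not claim that the pair keeps the stronger composition guarantees of the exponential mechanism alone [3]. It remains open whether a free interval that is valid on all datasets can be much narrower on evenly spaced ones, and which other queries have free intervals.

## A Proofs

### A.1 Common Facts

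Fix $o$ and write $p=p(o)$. The quantities $w,Z,p,H,V,V_\pm,W,r$ make sense for any nondecreasing $t:\mathcal Y\to\frac12\mathbb Z$. The *reflection* that replaces $t(y)$ by $-t(N-y)$ and $o$ by $N-o$ exchanges $V_-$ and $V_+$. It preserves $w(o),Z,p,H,V,W$ and $r$.

**Lemma 1.** Suppose $t(o)\ge0$, and let $\pi=\sum_{y\ge o}p(y)$. Then:

1. $H=Z+B$, where $B=\sum_{y\le o,\ t(y)>0}2\sinh(at(y))$.
2. $V_-\le V\le V_-+V_+$.
3. $pV_+=\pi$ and $r\le\pi/6$.

The reflected statements hold when $t(o)\le0$. In particular, $r\le1/6$ always.

*Proof.* Here $H=\sum_{y\le o}e^{at(y)}+\sum_{y>o}w(y)$. Subtracting $Z$ gives the first statement. For $y\ge o$, the term of $V_+$ is $w(y)/w(o)$. Hence $pV_+=\pi$ and $V=V_-+w(o)^2(V_+-1)$, which gives the second statement. Finally, $r\le pV_+V_-^2/(6V^2)\le\pi/6$. ∎

Now consider neighbouring datasets, and use primes for the second. After swapping them if necessary, $t'=t+\mathbf 1_I$ for an interval $I\subseteq\mathcal Y$. To bound a log-sensitivity that is invariant under reflection, it is enough to treat two cases.

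- **Case 1:** $w'(o)=w(o)$.
- **Case 2:** $o\in I$ and $t(o)\ge0$, so that $w'(o)=e^{-a}w(o)$.

Indeed, Case 1 holds if $o\notin I$ or $t(o)=-1/2$. The only other possibility is $o\in I$ with $t'(o)\le0$. Reflecting both functions and swapping them turns this into Case 2.

### A.2 Proof of Theorem 1

Each of $w(o)$, $Z$ and $H$ has log-sensitivity $a$. Hence $V$ and $p/V=1/(ZH)$ have log-sensitivity $2a=\epsilon$.

It remains to consider $pV=w(o)^2\cdot H/Z$. The ratio $H/Z$ has log-sensitivity $2a$, which settles Case 1. In Case 2, the factor $w(o)^2$ is multiplied by $e^{-2a}$, so it suffices to show that $H/Z$ does not decrease. By Lemma 1, this means showing $B'/Z'\ge B/Z$.

If $t\ge0$ throughout $I$, then $Z'\le Z$ and $B'\ge B$, and the inequality follows.

Otherwise, $I$ contains both $o$ and a point where $t<0$. Since $t$ is nondecreasing and $I$ is an interval, $I$ contains every $y\le o$ with $t(y)>0$. The inequality $\sinh(x+a)\ge e^a\sinh x$ then gives $B'\ge e^aB$, while $Z'\le e^aZ$.

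Both functions in (1) therefore have log-sensitivity $\epsilon$, and so does their minimum. The interval is a function of $(o,s)$. ∎

### A.3 Proof of Theorem 2

The following lemma is a second-moment form of the Hardy–Knopp inequality for harmonic means [10]. We prove it by the classical telescoping method for Hardy's inequality [7].

**Lemma 2.** Let $w_1,\dots,w_M>0$, $T_j=\sum_{i\le j}1/w_i$ and $x_j=j/(w_jT_j)$. Then $\sum_j w_jx_j^2\le4\sum_jw_j$.

*Proof.* Let $c_j=j^2/T_j$, with $c_0=T_0=0$. For every real $z$, we have $c_{j-1}\ge2z(j-1)-z^2T_{j-1}$. Taking $z=j/T_j=w_jx_j$ gives
$$c_{j-1}\ge c_j-2z+\frac{z^2}{w_j}=c_j-w_j(2x_j-x_j^2).$$
Summing over $j$ yields $\sum_jw_j(2x_j-x_j^2)\ge c_M\ge0$. The result follows from $2x_j\le2+x_j^2/2$. ∎

Let $(V_{\rm in},V_{\rm out})$ be $(V_-,V_+)$ if $o\ge m$, and $(V_+,V_-)$ otherwise. Put $d=|o-m|$ and $X=d/V_{\rm in}$.

**Lemma 3.** We have $d/V\le X$, $\ \mathbb E[X^2]\le4$, and $pd^2\le V_{\rm in}$.

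*Proof.* The first claim follows from Lemma 1. At $o=m$ we have $X=0$. For $o=m+j$ with $j\ge1$, set $w_i=w(m+i)$. Keeping only the terms of $V_-$ with $m<y\le o$ gives $V_{\rm in}\ge w_jT_j$. The same bound holds for $o=m-j$ with $w_i=w(m-i)$.

Thus $X\le x_j$, and applying Lemma 2 on each side of $m$ gives $\mathbb E[X^2]\le4$. By Cauchy–Schwarz, $j^2\le T_j\sum_{i\le j}w_i\le T_jZ$. Multiplying by $p=w_j/Z$ gives the last claim. ∎

The moment bound in Theorem 2 is now immediate. For every $x\ge0$ we have $\Pr[e^\xi<x]\le x/2$. Therefore
$$\Pr[b<d]\le\frac\beta2\,\mathbb E[X]\le\beta.\qquad∎$$

### A.4 Proof of Theorem 3

**The density is well defined.** The left side of (4) is increasing on $(0,1)$. It is below $1$ at $h=1/6$ and above $13/12$ at $h=1/4$. Hence $h(r)$ exists and is at least $r$. Integrating (5) over $(0,r)$, $(r,h)$, $(h,1/h)$ and $(1/h,\infty)$ gives
$$\frac r2+(h-r)+2h\ln\frac1h+h=1.$$
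Differentiating (4) gives
$$0<\frac{d\ln h}{dr}=\frac1{4h\ln(1/h)}\le\frac{6}{4\ln6}<1.\tag{6}$$

**Privacy.** With $s=V\theta$, the joint density of $(o,\ln s)$ is
$$p\,f_r(s/V)=\min\left\{\frac{6s^2}{W},\ s\cdot\frac pV,\ p\,h(r),\ \frac{pV}{s}\right\}.$$
We show that each entry has log-sensitivity $\epsilon$. Theorem 1 covers the second and fourth.

For the first entry, note that $V_-$ and $V_+$ have log-sensitivity $a$ and move in opposite directions. If $o\in I$, then $V_-'\le V_-$ and $V_+'\ge V_+$. If $o\notin I$, both inequalities are reversed. Hence $V_-^2V_+$ and $V_-V_+^2$ have log-sensitivity $2a$, as does their minimum $W$.

For the third entry, let $\sigma=\epsilon-|\ln(p/p')|$ be the unused privacy loss. By (6), it suffices to show that $|r-r'|\le\sigma$. The product $r=\frac16(p/V)\,V^{-1}W$ has log-sensitivity $6a$, so
$$|r-r'|\le(1-e^{-6a})\max\{r,r'\}\le6(1-e^{-a})\max\{r,r'\}.\tag{7}$$
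In Case 1, $\sigma\ge a$ and the right side of (7) is at most $a$.

In Case 2, $\ln(p/p')=a+\ln(Z'/Z)\ge0$, so $\sigma=\ln(e^aZ/Z')$. Let $S=\sum_{y\ge o}w(y)=\pi Z$. We have $S'\le S$ and $Z'-S'\le e^a(Z-S)$. Therefore
$$e^aZ-Z'\ge(e^a-1)S\ge(e^a-1)S'.$$
Dividing by $e^aZ$ gives $\sigma\ge1-e^{-\sigma}\ge(1-e^{-a})\pi$. Dividing by $Z'$ gives $e^\sigma\ge1+(e^a-1)\pi'\ge e^{a\pi'}$. Together these show that
$$\sigma\ge(1-e^{-a})\max\{\pi,\pi'\}.$$
Lemma 1 gives $r\le\pi/6$ and $r'\le\pi'/6$, so (7) is at most $\sigma$. This proves privacy.

**Correctness.** Let $\pi=pV_{\rm out}$. By Lemma 1, this is the upper tail mass of $p$ at $o$ when $o\ge m$, and the lower tail mass otherwise. Each side contributes at most $z$ to $\Pr[\pi\le z]$. Hence, for every $z>0$,
$$\Pr[\pi\le z]\le2z,\qquad\mathbb E\big[\pi^{-2}\mathbf 1_{\pi>z}\big]\le\int_0^{1/z^2}\frac{2}{\sqrt v}\,dv=\frac4z.\tag{8}$$

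From (5), $\Pr[\theta<x\mid o]\le\min\{x,\,x^2/(2r)\}$. The interval misses $m$ exactly when $\theta<x$ for $x=d/(\lambda V)$. For this value, Lemma 3 gives $x\le X/\lambda$ and
$$\frac{x^2}{2r}=\frac{3d^2}{\lambda^2\pi V_{\rm in}\min\{V_{\rm in},V_{\rm out}\}}=\frac3{\lambda^2}\max\left\{\frac{X^2}\pi,\ \frac{pd^2}{\pi^2V_{\rm in}}\right\}\le\frac3{\lambda^2}\left(\frac{X^2}\pi+\frac1{\pi^2}\right).$$
We use the first bound when $\pi\le z$ and the second when $\pi>z$. Cauchy–Schwarz, Lemma 3 and (8) give
$$\Pr[b<d]\le\frac{2\sqrt{2z}}\lambda+\frac{24}{\lambda^2z}.$$
At $z=8\lambda^{-2/3}$, the right side equals $11\lambda^{-4/3}=\beta$. ∎

### A.5 Proof of Theorem 4

By Lemma 1 or its reflection, $V=w(o)Z+w(o)B$. The sum $w(o)B$ has at most $d+1$ terms, each at most 1. Hence $V\le Z+d+1$.

At least half the mass of $p$ lies within distance $\rho_\alpha$ of $m$. Since $w\le1$, this gives $Z\le2(2\rho_\alpha+1)$. With probability at least $1-\alpha$ we have $d\le\rho_\alpha$, and then $V\le5(\rho_\alpha+1)$.

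Finally, $\Pr[e^\xi>1/(2\alpha)]=\alpha$, and (5) gives $\Pr[\theta>1/\alpha]\le\alpha$. A union bound and $10\cdot11^{3/4}<61$ complete the proof. ∎

### A.6 Proof of Theorem 5

For $s=Ve^{\xi/c}$, the joint density of $(o,\ln s)$ is $\frac c2\min\{s^cpV^{-c},\,s^{-c}pV^c\}$. Write $pV^{\pm c}=pV^{\pm1}\cdot V^{\pm(c-1)}$. By Appendix A.2, its log-sensitivity is $\epsilon_1+(c-1)\epsilon_1=\epsilon$.

Since $c\le2$, Lemma 3 gives $\mathbb E[X^c]\le2^c$. With $\lambda=2(2\beta)^{-1/c}$, the failure probability is at most $\mathbb E[X^c]/(2\lambda^c)\le\beta$. ∎

### A.7 Proof of Theorem 6

**Parameters.** Let $\mu=\alpha/4$ and $\nu=\alpha^3/128$. Then $\mu+2\nu\le\alpha/2$ and $2\nu/\mu^2=\alpha/4$. Let $k$ be the largest integer for which $A=e^{ak}$ satisfies
$$A^4<\frac{\alpha^4}{1024\,\beta}.\tag{9}$$
The assumption on $n$ gives $n\ge6k$. For small $\beta$ we have $\nu A^2\ge1$, so $J=\lfloor\nu A^2\rfloor\ge\nu A^2/2$. Replacing $k$ records changes the probability of any event by a factor of at most $A^2$.

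**The domain.** A *block* is a set of $n$ consecutive points. We divide $\mathcal Y$, from left to right, into:

- a left block;
- a long gap of $K$ points;
- a middle block;
- for each $j=1,\dots,J$, a block $S_j^-$, a cell $C_j$ of $U$ points, and a block $S_j^+$;
- a right block.

Here $U$ is the largest integer for which the remaining length $K$ is at least $\mu A^3U$. Thus $K<\mu A^3U+\mu A^3+J$. For large $N$ we have $(2J+3)n+\mu A^3+J\le\nu U$. The blocks and the excess $K-\mu A^3U$ then contribute at most $\nu U$ to any normalizer.

**The datasets.** For each $j$, define four datasets by the following record counts. Records occupy the leftmost points of their blocks, one per point, and all other blocks are empty.

| Dataset | Left | Middle | $S_j^-$ | $S_j^+$ | Right |
|---|---|---|---|---|---|
| $D_0^j$ | $n/2-3k$ | $k$ | $2k$ | $2k$ | $n/2-2k$ |
| $D_1^j$ | $n/2-k$ | $k$ | $2k$ | $0$ | $n/2-2k$ |
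| $D_2^j$ | $n/2-2k$ | $k$ | $2k$ | $0$ | $n/2-k$ |
| $D_3$ | $n/2$ | $k$ | $0$ | $0$ | $n/2-k$ |

Consecutive rows are $2k$, $k$ and $2k$ replacements apart, through datasets of distinct records. The last dataset does not depend on $j$. Outside the blocks, $t$ takes the following values.

| Dataset | Long gap | $C_i,\ i<j$ | $C_j$ | $C_i,\ i>j$ |
|---|---|---|---|---|
| $D_0^j$ | $-3k$ | $-2k$ | $0$ | $2k$ |
| $D_1^j$ | $-k$ | $0$ | $2k$ | $2k$ |
| $D_2^j$ | $-2k$ | $-k$ | $k$ | $k$ |

Write $Z_i$ and $P_i$ for the normalizer and the output distribution on the dataset with subscript $i$. Using $J\le\nu A^2$, we obtain
$$Z_0\le(1+\mu+2\nu)U,\qquad Z_1\ge\mu A^2U,\qquad Z_2\le(\mu+2\nu)AU.$$
The RI is free, so these normalizers determine the distribution of $o$. In particular,
$$P_0[o\in C_j]\ge1-\frac\alpha2,\qquad P_1[o\in C_j]\le\frac{A^{-4}}\mu,\qquad P_2[o\in C_j]\ge\frac{A^{-2}}{\mu+2\nu}\ge A^{-2}\left(\frac1\mu-\frac\alpha4\right).\tag{10}$$

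**Some interval must be wide.** Split the event $o\in C_j$ into $E_j$, where $u-l<K$, and $F_j$, where $u-l\ge K$. Suppose for a contradiction that $u-l<K$ with probability at least $\alpha$ on every $D_0^j$.

By (10), $P_0[E_j]\ge\alpha/2$. Group privacy gives $P_1[E_j]\ge\alpha A^{-4}/2$, and hence
$$P_1[F_j]\le A^{-4}\left(\frac1\mu-\frac\alpha2\right).$$
We next apply group privacy to $F_j$, obtaining $P_2[F_j]\le A^{-2}(1/\mu-\alpha/2)$. Subtracting this from the last bound in (10) gives $P_2[E_j]\ge\alpha A^{-2}/4$. A final application of group privacy gives $P_3[E_j]\ge\alpha A^{-6}/4$.

The median of $D_3$ lies in the left block, more than $K$ away from every cell. So on each of the disjoint events $E_j$, the interval misses it. By (9), the failure probability on $D_3$ is at least
$$J\cdot\frac{\alpha}{4A^6}\ge\frac{\alpha\nu}{8A^4}=\frac{\alpha^4}{1024A^4}>\beta,$$
a contradiction. Thus, on some $D=D_0^j$, we have $u-l\ge K$ with probability more than $1-\alpha$.

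**The error on that dataset.** Its median lies in $S_j^-$, so (10) gives $\rho_\alpha(D)+1\le n+U\le2U$. Since $k$ is maximal and $a\le1/2$, we have $A\ge e^{-1/2}\alpha(1024\beta)^{-1/4}$. Therefore
$$K\ge\mu A^3U\ge\frac{\alpha^4(\rho_\alpha(D)+1)}{8e^{3/2}(1024\beta)^{3/4}}\ge\frac{\alpha^4}{6500}\cdot\frac{\rho_\alpha(D)+1}{\beta^{3/4}}.\qquad∎$$

## B Utility Analysis

Humphries et al. [9, Appendix B] estimate that both earlier intervals extend about $4\eta$ ranks on each side. They give worst-case median errors of about $4\eta$ for Sun et al. and $2\eta$ for PostRI with an even split. The utility bound behind the latter figure is inversely proportional to the budget of the median, so it gives $\eta$ for FreeRI. The remaining entries of Table 1 come from the next claim.

**Claim 1.** Suppose that at most $g$ domain points share any one rank. With probability at least $1/2$, the radius in Theorem 5 satisfies
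$$b\le\frac{4g\,(2\beta)^{-1/c}}{1-e^{-\epsilon_1/2}}.$$
Basic FreeRI is the case $c=1$.

*Proof.* Grouping the terms of $V_\pm$ by rank gives $V_\pm\le g/(1-e^{-\epsilon_1/2})$. Lemma 1 gives $V\le V_-+V_+$, and $\xi\le0$ with probability $1/2$. ∎

## C Related Work

Our problem comes from Sun et al. [14] and Humphries et al. [9]. From the latter we take the plan of leaving the median mechanism unchanged and selecting a single radius afterwards. Other work gives private intervals for population quantiles, which must also account for sampling error [4, 13]. Asi and Duchi [1] analyze the per-dataset accuracy of inverse sensitivity mechanisms, including one for the median.

The closest precedent for a free release is due to Ding et al. [2]. They show that the exponential mechanism can report a noisy utility gap between the selected candidate and its competitors without increasing $\epsilon$. That gap is measured in utility, whereas an RI needs a bound in the data domain. Hartmann et al. [8] recover budget when the released output has small privacy loss for all pairs of neighbours. We instead use loss that is left over for the particular pair, which can be arbitrarily small. Dong et al. [3] use the structure of the exponential mechanism's privacy loss to improve its composition under approximate DP.

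Our statistic $V$ discounts distances exponentially in rank, as the smooth sensitivity of the median does [12]. Adding noise to the logarithm of such a scale is a familiar device, normally paid for by composition. Lemma 2 belongs to the classical theory of Hardy's inequality [7, 10], and the last step of Theorem 6 is a packing argument [6]. To our knowledge, the existence of free intervals for the median and the exponent $3/4$ are new.

## D Implementation Details

The function $t$ is constant on at most $n+1$ intervals, so $Z$, $H$ and $V_\pm$ take $O(n)$ arithmetic operations after sorting. FreeRI needs only the dataset and the released value $o$, so it can be applied to a median published earlier. The trimmed version also solves the monotone equation (4) and samples from a density with four elementary pieces. Rounding $b$ down and clipping the interval to $\mathcal Y$ preserve both privacy and coverage. Our analysis assumes exact real arithmetic.
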